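# ACCURACY FORCES A NATURAL-GRADIENT UPDATE PROFILE UNDER EVERY TASK PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work compares the update kernel of an in-context learner with a natural-gradient (ridge) kernel, which is Bayes-optimal when the weights and noise are Gaussian. We ask what should replace this candidate when they are not. For high-dimensional regression with a randomly oriented input covariance, we prove that no other function of the sample covariance does better. The weights and the non-Gaussian part of the noise may have any joint law of bounded scale. Context by context, the kernel of a predictor near the Bayes floor is a ridge kernel plus a remainder that is asymptotically orthogonal to each spectral candidate. The prior affects the spectral profile through a single scalar. A departure from this law therefore certifies excess risk without knowledge of the prior. For isotropic Gaussian tasks, we also determine the exact trade-off between risk and adaptive share. Its extremal predictors again belong to the natural-gradient family.

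## 1 INTRODUCTION

Transformers trained on regression prompts have been compared with gradient descent, Newton-type methods and Bayesian inference (von Oswald et al., 2023; Fu et al., 2024; Panwar et al., 2024). Anonymous (2027) makes such comparisons through the update kernel, the derivative of the prediction with respect to each context label. That paper fits the kernel by $c\,x_q^\top(\hat\Sigma+\lambda I)^{-1}x_i$ and motivates the choice by its optimality for Gaussian tasks. It also studies sparse weights, heavy-tailed weights and heteroscedastic noise. For these tasks the Bayes predictor is generally nonlinear, and the motivation no longer applies. Which function of $\hat\Sigma$ should an accurate learner then be expected to follow?

The answer is the same function, with a different ridge. The ridge profile is a consequence of accuracy and of the rotational symmetry of the inputs. It does not depend on a Gaussian prior, a linear predictor or any architecture.

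1. **Ridge law.** For an arbitrary joint law of weights and noise, we bound the correlation between a spectral candidate and the residual of the natural-gradient fit. The bound depends on the predictor only through its excess risk and kernel norm.
2. **Choice of candidate.** Once the ridge is fitted to each context, no spectral candidate explains an accurate learner's kernel better. Averaging over contexts gives a positive mixture of ridge kernels.
3. **Least adaptivity.** On isotropic Gaussian tasks, the natural-gradient predictors have the lowest risk among all differentiable predictors with a given adaptive share. The limiting trade-off has a closed form.

## 2 Related work

**In-context regression.** Trained transformers can exploit sparsity and approach the Bayes predictor for several non-Gaussian priors (Garg et al., 2022; Panwar et al., 2024). Falck et al. (2024) test Bayesian behaviour through the martingale property of successive predictions. Theorem 1 gives a different necessary condition, read from derivatives within one prompt. The update kernel, adaptive share and candidate family are taken from Anonymous (2027).

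**Rotationally invariant inference.** For independent coordinates, a resolvent form of the averaged posterior covariance is predicted by expectation-consistent inference (Opper & Winther, 2005) and underlies vector approximate message passing (Rangan et al., 2019). That prediction is the closest precursor of our result. Reeves (2017) postulates related information formulas for networks and proves the Gaussian case. Barbier et al. (2018) prove an information formula for designs with a Gaussian factor, and Li et al. (2024) do so for invariant designs with a narrow spectrum. Both assume i.i.d. weights and Gaussian noise. For anisotropic Gaussian priors, the resolvent form is free subordination (Biane, 1998). Theorem 1 assumes neither independent coordinates nor Gaussian weights, and has no high-temperature condition. It also concerns individual contexts and approximate predictors.

**Techniques.** Differentiating along infinitesimal rotations follows Pastur & Vasilchuk (2000). The evolution of the posterior covariance is familiar from Gaussian channels (Payaró & Palomar, 2009) and stochastic localisation (Eldan, 2013). Controlling that covariance by the gain from one more example follows Reeves & Pfister (2019).

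## 3 Setting

**Tasks.** Fix $\rho\ge2$. The covariance $\Sigma\in\mathbb R^{d\times d}$ has a rotation-invariant law and eigenvalues in $[1/\rho,\rho]$. Given $\Sigma$, the inputs $x_i$ and the query $x_q$ are independent $\mathcal N(0,\Sigma)$ vectors. The labels are

$$y_i=w^\top x_i+v_i+\tau\varepsilon_i,$$

where $\tau>0$ and the $\varepsilon_i$ are independent standard Gaussians. The joint law of $(w,v_1,v_2,\dots)$ is arbitrary.

The context length $n$ is random in $[d/\rho,\rho d]$, and no value has probability above $\rho/d$. The length, the inputs together with $\Sigma$, the pair $(w,v)$ and the sequence $\varepsilon$ are mutually independent. We write $X\in\mathbb R^{n\times d}$ for the design, $\hat\Sigma=X^\top X/n$ and $b=X^\top y/n$.

**Scale.** Only the overall size of the weights and noise is constrained. Define

$$\mathcal T=\Big\{|w|^2\le\rho\tau^2,\ \sum_{i\le\rho d+1}v_i^2\le\rho^2d\,\tau^2\Big\},\qquad \eta=\mathbb E\big[(1+|w|^2/\tau^2)\mathbf 1_{\mathcal T^c}\big].$$

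We assume $\eta<1$. Small $\eta$ corresponds to a bounded signal-to-noise ratio.

**Predictors.** A predictor is a function $\hat y(X,y,x_q)$ that is weakly differentiable in $y$, with square-integrable value and derivative. Its risk is $\mathbb E(\hat y-w^\top x_q)^2$. Its excess over the Bayes risk is denoted $\mathcal E$.

## 4 Instruments

The update kernel is $K(x_q,x_i)=\partial\hat y/\partial y_i$. For two kernels, set

$$\langle K,G\rangle=\sum_{i=1}^n\mathbb E_{x_q}\big[K(x_q,x_i)G(x_q,x_i)\big],\qquad \|K\|^2=\mathbb E\langle K,K\rangle .$$

The bracket averages only over the query, so it varies with the context.

**Adaptive share.** We use the uncentred population fit $R^2=1-\|K-G\|^2/\|K\|^2$. The adaptive share is one minus the best fit by a kernel $x_q^\top\Gamma x_i$ with a constant matrix $\Gamma$. The zero kernel is assigned share zero.

**Spectral candidates.** A spectral kernel with filter $g$ is

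$$G(x_q,x_i)=\tfrac1n\,x_q^\top g(\hat\Sigma)\,x_i .$$

The scalar function $g$ may depend on $n$ and on the whole spectrum of $\hat\Sigma$, but not on the labels. Examples include gradient descent with scalar steps, momentum methods, Newton–Schulz iteration and principal component regression.

Let $|G|_\infty$ be the essential supremum of $\sqrt s\,|g(s)|$ over designs and their eigenvalues $s$. The square-integrable spectral kernels form a closed subspace. Let $\Pi$ be the orthogonal projection onto it.

**Fitted ridge.** Write $K_\lambda$ for the natural-gradient kernel, whose filter is $1/(s+\lambda)$, with $K_\infty=0$. Write $K_{\rm gd}$ for the kernel with filter $1$. For a constant $\lambda_0>0$ specified in Theorem 1, define in each context

$$\hat\lambda=\arg\min_{\lambda\in[\lambda_0,\infty]}\big|\langle K-K_\lambda,K_{\rm gd}\rangle\big| .$$

Thus $\hat\lambda$ is fitted to one number, the overlap of the kernel with a plain gradient step.

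## 5 THEORY

The first theorem shows that this one overlap determines the overlap with every other spectral candidate. All proofs are in Appendix A.

**Theorem 1 (Ridge law).** *There are positive constants $\lambda_0$ and $C_\rho$, depending only on $\rho$, with the following property. For every task family of Section 3, every predictor and every spectral kernel $G$,*

$$\mathbb E\,\big|\langle K-K_{\hat\lambda},G\rangle\big|\le C_\rho\,|G|_\infty\,\mathrm{err},\qquad \mathrm{err}=\frac{\sqrt{\mathcal E}}{\tau}+\frac{\|K\|}{\sqrt d}+\sqrt\eta+d^{-1/8}.$$

The absolute value is inside the expectation, so the law holds within a typical context. The natural size of the overlaps is of order one, as is $\|K_\lambda\|$ for fixed $\lambda$. The term $\|K\|/\sqrt d$ therefore matters only for predictors with very large derivatives. When $\eta=0$, the Bayes predictor has $\|K\|^2=O(\sqrt d)$ by Lemma 8, so its error term is $O(d^{-1/8})$ uniformly over priors.

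**Corollary 2 (No better spectral candidate).** *For every spectral kernel $G$ with $|G|_\infty<\infty$,*

$$\Big|\,\|K-G\|^2-\|K-K_{\hat\lambda}\|^2-\|K_{\hat\lambda}-G\|^2\Big|\le C_\rho(1+|G|_\infty)\,\mathrm{err}.$$

A competing candidate is thus worse than the fitted ridge by its squared distance from it, up to the error term. The next result describes the best candidate when it cannot be refitted to the labels.

**Proposition 3 (Averaged kernel).** *There is a probability measure $\mu$ on $[\lambda_0,\infty]$, depending on the task family, $n$ and the spectrum of $\hat\Sigma$, such that the kernel $\bar K$ with filter*

$$\gamma(s)=\int\frac{\mu(d\lambda)}{s+\lambda}$$

*satisfies, for every predictor,*

$$\|\Pi K-\bar K\|\le C_\rho\big(\sqrt{\mathcal E}/\tau+\sqrt\eta+d^{-1/16}\big).$$

*On any interval $[s_0,\kappa s_0]$ with $s_0>0$, some filter $c/(s+\lambda)$ with $c,\lambda\ge0$ approximates $\gamma$ with relative error at most*

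$$\frac{(\sqrt\kappa-1)^2}{\kappa+6\sqrt\kappa+1}.$$

For example, on an empirical spectrum of condition number nine, the two-parameter family misses at most $1/49$ of the squared norm of $\bar K$.

These results concern the shape of the adaptation. The last result gives the amount that a given accuracy requires.

**Theorem 4 (Least adaptivity).** *Let $w\sim\mathcal N(0,I_d)$, $v=0$ and $\Sigma=I_d$. Fix any $n$ and put $\lambda_\star=\tau^2/n$. For $\lambda\ge\lambda_\star$, let $\hat y_\lambda$ be the risk-minimising constant multiple of $x_q^\top(\hat\Sigma+\lambda I)^{-1}b$, and let $a_\lambda$ be its adaptive share.*

*Then $\hat y_\lambda$ is the unique risk minimiser among all predictors with share at most $a_\lambda$. The values $a_\lambda$ cover $(0,a_{\lambda_\star}]$.*

*If $d,n\to\infty$ with $d/n\to\varphi\in(0,\infty)$ and $\lambda_\star$ fixed, then for every $a$ between zero and the limit of $a_{\lambda_\star}$, exclusive,*

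$$\frac1d\min_{\text{share}\,\le a}\text{risk}\ \longrightarrow\ 1-\frac{1-a}{1+\varphi+\lambda_\star-2\sqrt{\varphi a}} .$$

## 6 GENERALITY

**Task families.** Suppose that $\tau^2$ is proportional to $d$ and that the $w_j$ and the $v_i/\tau$ are two i.i.d. sequences with fixed laws of finite variance. For large enough $\rho$, the law of large numbers gives $\eta\to0$. This covers sparse, discrete and heavy-tailed weights.

Independence is not needed. Finite task pools, unions of subspaces and weights produced by a generative network are covered whenever they satisfy the scale condition. Unknown or example-specific Gaussian noise levels that are at least $\tau$ and independent of the inputs can be absorbed into $v$.

**A certificate of excess risk.** The left side of Theorem 1 is computed from a model's derivatives on sampled prompts. Suppose it stays above $t>0$ for some $G$ with $|G|_\infty\le1$, while $\|K\|^2=o(d)$ and $\eta\to0$. Then $\mathcal E\ge(t/C_\rho-o(1))^2\tau^2$. Neither the prior nor the Bayes risk has to be known.

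**Small shares.** The gain in Theorem 4 grows like $\sqrt a$. At $\varphi=2/3$ and vanishing noise, the best fixed step has normalised risk $0.4$. A share of $0.04$, the detection floor used by Anonymous (2027), already permits risk $0.284$.

## 7 Discussion

A ridge-shaped spectral profile in an accurate learner is not, by itself, evidence for a second-order algorithm or a Gaussian prior. A learner that exploits sparsity or decodes a discrete prior has the same profile. Information that distinguishes such learners lies in $\hat\lambda$ and in the remainder $K-K_{\hat\lambda}$. That remainder need not be small, but it cannot be explained by trying further functions of $\hat\Sigma$. A better candidate must use the labels or a distinguished basis.

## 8 Limitations

The constants and the exponent $1/8$ are not optimised. We report no experiments, and Theorem 1 gives no useful numerical bound at small dimension. It does not describe shallow models that remain far from the Bayes floor.

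The proof uses a random eigenbasis, a Gaussian component in the noise and a bounded signal-to-noise ratio. It averages over context length, although this is unnecessary when $v=0$ and $n\ge2d$ (Lemma 8). Classification and input-dependent noise are not covered. Theorem 4 is limited to isotropic Gaussian tasks.

## A PROOFS

Rescaling the labels, weights and predictions together leaves the kernel unchanged. We therefore take $\tau=1$ until the proof of Theorem 4. The symbol $\lesssim$ hides constants depending only on $\rho$. For matrices, $\|\cdot\|$ is the operator norm.

A spectral kernel has the form $x_q^\top J_Ge_i$, where $J_G=g(\hat\Sigma)X^\top/n$ and $\|J_G\|\le|G|_\infty/\sqrt n$. Hence $|\langle G,G'\rangle|\lesssim|G|_\infty|G'|_\infty$. Also, $|K_\lambda|_\infty\le\lambda^{-1/2}$.

The singular values of an $n\times d$ standard Gaussian matrix, $n\ge d$, lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Call a design *regular* if $\|\hat\Sigma\|\le C_0$ and $\operatorname{tr}\hat\Sigma\ge d/(2\rho)$. For a suitable $C_0(\rho)$, this bound and Chebyshev's inequality show that irregular designs have probability $\lesssim1/d$.

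### A.1 The posterior covariance

Throughout this subsection, the task law is conditioned on $\mathcal T$.

Given $n$, write $X=U^\top X_0V$ and $\Sigma=V^\top\Sigma_0V$. Here $(X_0,\Sigma_0)$ has the law of $(X,\Sigma)$, and $U,V$ are independent Haar orthogonal matrices. This representation preserves the joint law. Revealing $X_0,\Sigma_0,U,V$ does not change the posterior of $(w,v)$.

Set $N=d+n$ and

$$\theta=(\sqrt d\,Vw,\ Uv),\qquad B=[\,X_0/\sqrt d,\ I_n\,],\qquad Y=Uy=B\theta+z .$$

Then $|\theta|^2\lesssim N$, and $z=U\varepsilon$ is standard Gaussian and independent of $(\theta,U,V)$.

With $A=B^\top B$ and $h=B^\top Y$, the posterior of $\theta$ is its law given $U,V$, tilted by $\exp(h^\top\theta-\frac12\theta^\top A\theta)$. Write $\mathbb E_*$ for posterior expectation, and put

$$\bar\theta=\mathbb E_*\theta,\qquad \xi=\theta-\bar\theta,\qquad C=\mathbb E_*\xi\xi^\top,\qquad W=I-AC .$$

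We have $\|C\|\le\operatorname{tr}C\lesssim N$. The derivative of $C$ with respect to $h$ in direction $u$ is $\partial_uC=\mathbb E_*[(u^\top\xi)\xi\xi^\top]$.

In Lemmas 5–7, we condition on $n$ and a regular $X_0$, so $\|A\|\lesssim1$. Define

$$\delta=(1+\mathbb E\|C\|)/N .$$

Let $P_1,P_2$ project onto the two blocks of $\theta$. For either projection $P$, set

$$m_P=\frac{\operatorname{tr}(PC)}{\operatorname{tr}P},\qquad \nu_P=\frac{\operatorname{tr}(PW)}{\operatorname{tr}P}.$$

Both are bounded in absolute value by a constant.

**Lemma 5 (Rotation identity).** *Let $j,k$ belong to the same block and let $\Omega=e_je_k^\top-e_ke_j^\top$. For a twice continuously differentiable function $\phi$ of $C$,*

$$\mathbb E\,D\phi(C)[W^\top\Omega C-C\Omega W]=\mathbb E\big[\beta(e_j,Ae_k)-\beta(e_k,Ae_j)\big],$$

*where $\beta(u,u')=D^2\phi(C)[\partial_uC,\partial_{u'}C]$.*

*Proof.* Consider the observation $h\sim\mathcal N(A\theta,A)$ for a general $A\succ0$, and let $\mathcal F(A)=\mathbb E\phi(C)$. Let $\Phi(A,h)$ be the logarithm of the posterior normalising constant, so $\nabla\Phi=\bar\theta$ and $\nabla^2\Phi=C$.

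Write $d_H$ for differentiation in $A$ along a symmetric matrix $H$, at fixed $h$. Then

$$d_H\Phi=-\tfrac12\operatorname{tr}(H\nabla^2\Phi)-\tfrac12\nabla\Phi^\top H\nabla\Phi .$$

Two derivatives in $h$ give $\mathcal LC=-CHC$, where

$$\mathcal L=d_H+(H\bar\theta)\cdot\nabla+\tfrac12\operatorname{tr}(H\nabla^2).$$

Differentiating the Gaussian law of $h$ contributes $(H\theta)\cdot\nabla+\frac12\operatorname{tr}(H\nabla^2)$. Conditioning on the observations replaces $\theta$ by $\bar\theta$. Thus the derivative of $\mathcal F$ along $H$ is

$$\mathbb E\,\mathcal L\phi(C)=-\mathbb E\,D\phi[CHC]+\tfrac12\sum_{p,q}H_{pq}\,\mathbb E\beta(e_p,e_q).\tag{1}$$

Haar invariance gives $\mathcal F(e^{t\Omega}Ae^{-t\Omega})=\mathbb E\phi(e^{t\Omega}Ce^{-t\Omega})$. For $H=\Omega A-A\Omega$, expression (1) therefore equals $\mathbb E\,D\phi[\Omega C-C\Omega]$. The claim follows from

$$\Omega C-C\Omega+CHC=W^\top\Omega C-C\Omega W,\qquad H=\Omega A+(\Omega A)^\top .$$

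For singular $A$, apply the identity to $A+sI$ and let $s\downarrow0$. Since $\theta$ is bounded, all integrands are bounded and continuous. □

**Lemma 6 (Trace identity).** *Let $t$ consist of at most five statistics $t_a=\operatorname{tr}(T_aC)/N$, with deterministic $\|T_a\|\lesssim1$. Let $F(t)$ be a smooth matrix function whose value and first two derivatives have norm $\lesssim1$ on the range of $t$. Then*

$$\Big|\mathbb E\,\tfrac1N\operatorname{tr}\big[F(t)P(\nu_PC-m_PW)\big]\Big|\lesssim\delta .$$

*Proof.* Apply Lemma 5 to $\phi=e_j^\top CF(t)e_k$, and sum over all $j,k$ in the block of $P$. Write $F_a,F_{ab}$ for the derivatives of $F$. There are three contributions.

*Differentiating the explicit factor $C$.* For any matrices $M,M'$,

$$\sum_{j,k}e_j^\top M\Omega M'e_k=\operatorname{tr}(PM)\operatorname{tr}(PM')-\operatorname{tr}(PM^\top PM').$$

This contribution therefore equals

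$$\operatorname{tr}(PW)\operatorname{tr}(PCF)-\operatorname{tr}(PC)\operatorname{tr}(PWF),\tag{2}$$

up to two single traces. Each is $\lesssim\|W\|\operatorname{tr}C\lesssim N(1+\|C\|)$ in absolute value.

*Differentiating $F$ once.* This gives

$$\frac1N\sum_{a,j,k}\operatorname{tr}\big[\Omega(CT_aW^\top-WT_aC)\big]\,(CF_a)_{jk}.$$

By Cauchy–Schwarz in $(j,k)$, its size is $\lesssim\|C\|_F^2\|W\|/N\lesssim N(1+\|C\|)$.

*The terms involving $\beta$.* Let $g_a=\nabla t_a=\mathbb E_*[(\xi^\top T_a\xi)\xi]/N$. For any vector $u$ determined by the observations,

$$\mathbb E_*|u^\top\xi|\le|u|\,\|C\|^{1/2}.$$

Since $|\xi|^2\lesssim N$, it follows that $|g_a|\lesssim\|C\|^{1/2}$. The chain rule gives

$$\beta(u,u')=\sum_a e_j^\top\big[(g_a^\top u)\,\partial_{u'}C+(g_a^\top u')\,\partial_uC\big]F_ae_k+\sum_{a,b}(g_a^\top u)(g_b^\top u')\,e_j^\top CF_{ab}e_k .$$

For $(u,u')=(e_j,Ae_k)$, summing over $j,k$ produces the terms

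$$\mathbb E_*[(g_a^\top P\xi)(\xi^\top F_aPA\xi)],\qquad \mathbb E_*[(\xi^\top P\xi)(\xi^\top F_aPAg_a)],\qquad g_a^\top PCF_{ab}PAg_b .$$

For $(u,u')=(e_k,Ae_j)$, it produces

$$\mathbb E_*[(\xi^\top AP\xi)(\xi^\top F_aPg_a)],\qquad \mathbb E_*[(g_a^\top AP\xi)(\xi^\top F_aP\xi)],\qquad g_b^\top APCF_{ab}Pg_a .$$

In each row, the first two terms have size $\lesssim N|g_a|\|C\|^{1/2}\lesssim N\|C\|$. The third has size $\lesssim\|C\|^2\lesssim N\|C\|$.

The expectation of (2) is consequently $O(N^2\delta)$. Divide by $N\operatorname{tr}P$. □

**Lemma 7 (Resolvent form).** *There are functions $D_1,D_2$ of the four traces $m_P,\nu_P$, with $0\le D_1,D_2\lesssim1$, such that $D=D_1P_1+D_2P_2$ satisfies*

$$\mathbb E\,\Big|\tfrac1N\operatorname{tr}\big[T\big(C-(I+DA)^{-1}D\big)\big]\Big|^2\lesssim\delta$$

*for every deterministic $T$ with $\|T\|\lesssim1$.*

*Proof.* We first show that $\nu_P$ is rarely small. Put $q=\operatorname{tr}[P(A-ACA)]/\operatorname{tr}P$, which is bounded.

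The posterior mean minimises squared error. For $s\in(0,1)$, this gives

$$\operatorname{tr}(PACA)\le\mathbb E_*|PA\theta-(1-s)Ph|^2=\mathbb E_*|sPA\theta-(1-s)PB^\top z|^2 .$$

The right side is $O(s^2N)+(1-s)^2\operatorname{tr}(PA)+\mathbb E_*Z$, where

$$Z=(1-s)^2\big(|PB^\top z|^2-\operatorname{tr}(PA)\big)-2s(1-s)\,z^\top BPA\theta,\qquad \mathbb EZ^2\lesssim N .$$

For both blocks, $\operatorname{tr}(PA)\gtrsim N$. Choose $s$ to be a small constant. Jensen's and Chebyshev's inequalities give a constant $c_1>0$ with $\Pr(q<c_1)\lesssim1/N$.

Next, Cauchy–Schwarz gives

$$|1-\nu_P|=\frac{|\mathbb E_*[(P\xi)^\top A\xi]|}{\operatorname{tr}P}\lesssim\sqrt{m_P}.$$

Hence $\nu_P\le\frac12$ implies $m_P\ge c_2$ for a constant $c_2>0$.

Let $c=\min(1,c_1c_2)/4$. Take a smooth $\psi$ with values in $[0,1]$, equal to one below $c$ and zero above $2c$. Lemma 6 with $F=\psi(\nu_P)A$ gives

$$\big|\mathbb E\,\psi(\nu_P)\,[\,m_Pq-\nu_P(1-\nu_P)\,]\big|\lesssim\delta .$$

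The bracket is bounded. It is at least $c_1c_2/2$ whenever $\psi(\nu_P)>0$ and $q\ge c_1$. Since $\delta\ge1/N$, we obtain

$$\Pr(\nu_P<c)\lesssim\delta .\tag{3}$$

Now put $D=\sum_P(m_P/\nu_P)P$ on the region where both $\nu_P>c/2$. The formula

$$(I+DA)^{-1}=I-DB^\top(I+BDB^\top)^{-1}B$$

shows that this inverse and its derivatives in the four traces are bounded there. Moreover,

$$C-(I+DA)^{-1}D=(I+DA)^{-1}\sum_P\nu_P^{-1}P(\nu_PC-m_PW).\tag{4}$$

Let $\Delta$ be the normalised trace in the statement. It is a smooth function of the four traces and $\operatorname{tr}(TC)/N$. Let $\chi\in[0,1]$ be a smooth cutoff supported in this region and equal to one when both $\nu_P\ge c$. Apply Lemma 6 with

$$F=\chi\,\Delta\,\nu_P^{-1}\,T(I+DA)^{-1}$$

and sum over the two blocks. By (4), $\mathbb E[\chi\Delta^2]\lesssim\delta$.

Finally, redefine $D=0$ when either $\nu_P<c$. On this event $|\Delta|\lesssim1$, so (3) completes the proof. □

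**Lemma 8 (No dominant posterior direction).** *For every $X_0$ and every bounded vector function $u$ of $(\theta,U,V)$,*

$$\mathbb E\|\nabla_Y\mathbb E_*u\|_F^2\lesssim\sqrt n\,\sup|u|^2 .\tag{5}$$

*Averaging over $n$ and the design, $\mathbb E[\delta\,\mathbf 1_{\rm regular}]\lesssim d^{-1/4}$.*

*Proof.* Write $\bar u=\mathbb E_*u$. Two Gaussian integrations by parts in $z$ give

$$\mathbb E\big[|u-\bar u|^2(|z|^2-n)\big]=2\,\mathbb E\|\nabla_Y\bar u\|_F^2-2\,\mathbb E\Big[(u-\bar u)^\top\sum_i\partial_{Y_i}^2\bar u\Big].$$

The last term vanishes because the derivatives of $\bar u$ are functions of the observations. Since $\mathbb E\big||z|^2-n\big|\le\sqrt{2n}$, this proves (5).

For $u=B\theta$, the derivative is $BCB^\top$. On regular designs, (5) gives $\mathbb E\|BCB^\top\|\lesssim N^{3/4}$. The vector $\theta$ is a bounded linear function of $(P_1\theta,B\theta)$. Therefore

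$$\|C\|\lesssim d\,\|C_w\|+\|BCB^\top\|,\tag{6}$$

where $C_w$ is the posterior covariance of $w$ after $n$ examples.

To bound $C_w$, take expectations over the design as well. Let $\bar w_n$ be the posterior mean and let $r_n=\mathbb E|w-\bar w_n|^2\le\rho$. Set $\zeta=C_wx_{n+1}y_{n+1}$.

Given $\Sigma$, the new input is centred and independent of $(w,v,\varepsilon)$ and of the first $n$ examples. Hence

$$\mathbb E[(w-\bar w_n)^\top\zeta]=\mathbb E\operatorname{tr}(C_w\Sigma C_w)\gtrsim\mathbb E\|C_w\|_F^2 .$$

Since $\|C_w\|_F\le\rho$, Gaussian fourth moments give $\mathbb E|\zeta|^2\lesssim1+\mathbb Ev_{n+1}^2$. The vector $\zeta$ is determined by $n+1$ examples, so $w$ may be replaced by $\bar w_{n+1}$ on the left. Cauchy–Schwarz yields

$$\mathbb E\|C_w\|_F^2\lesssim\sqrt{(r_n-r_{n+1})(1+\mathbb Ev_{n+1}^2)} .$$

Over the allowed lengths, the first factor sums to at most $\rho$ and the second to $O(d)$. Each length has probability at most $\rho/d$. Another application of Cauchy–Schwarz bounds the average of $\mathbb E\|C_w\|_F^2$ by $O(d^{-1/2})$. Substitution in (6) proves the claim. □

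If $v=0$ and $n\ge2d$, regularity may also include a constant lower bound on the eigenvalues of $\hat\Sigma$. Then $d\|C_w\|\lesssim\|BCB^\top\|$, and no average over $n$ is needed.

### A.2 The update kernel

**Proof of Theorem 1.** Let $\hat y'=x_q^\top\bar w$ be the Bayes predictor for the task law conditioned on $\mathcal T$. Let $K'$ be its kernel and $J'=\partial\bar w/\partial y$. By (5), $\mathbb E[\|J'\|_F^2\mid X_0,\mathcal T]\lesssim\sqrt d$.

*The Bayes kernel.* The matrix $\sqrt d\,VJ'U^\top$ is the first block of $CB^\top$. Also,

$$\langle K',G\rangle=\operatorname{tr}\big[J_G(X_0)^\top\Sigma_0\,VJ'U^\top\big].$$

Given $\Sigma_0$ and a regular $X_0$, this is $\operatorname{tr}(TC)/N$ for a deterministic $T$ with $\|T\|\lesssim|G|_\infty$.

Replace $C$ by its approximation from Lemma 7. Since $(I+DA)^{-1}DB^\top=DB^\top(I+BDB^\top)^{-1}$, the matrix $VJ'U^\top$ is replaced by

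$$X_0^\top(X_0X_0^\top+n\lambda^\circ I)^{-1},\qquad \lambda^\circ=\frac dn\,\frac{1+D_2}{D_1}.$$

This is the matrix of $K_{\lambda^\circ}$. Because $D_1\lesssim1$, we have $\lambda^\circ\ge\lambda_0$ for a constant $\lambda_0(\rho)>0$.

Set $\lambda^\circ=\infty$ off $\mathcal T$ and on irregular designs. Irregular designs contribute $O(d^{1/4}/d)\,|G|_\infty$, by the bound on $J'$. Lemmas 7 and 8 now give, under the original task law,

$$\mathbb E\big|\langle\mathbf 1_{\mathcal T}K'-K_{\lambda^\circ},G\rangle\big|\lesssim d^{-1/8}|G|_\infty .\tag{7}$$

*An arbitrary predictor.* The risk of $\hat y$ is at most $\mathcal E$ plus the risk of $\hat y'$. Applying the Pythagorean identity on $\mathcal T$ gives

$$\mathbb E[(\hat y-\hat y')^2\mathbf 1_{\mathcal T}]+\mathbb E[(\hat y-w^\top x_q)^2\mathbf 1_{\mathcal T^c}]\le\mathcal E+\mathbb E[(\hat y'-w^\top x_q)^2\mathbf 1_{\mathcal T^c}].$$

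Since $|\bar w|^2\le\rho$, the last term is $O(\eta)$. Thus $f=\hat y-\mathbf 1_{\mathcal T}\hat y'$ satisfies

$$\mathbb Ef^2\lesssim\mathcal E+\eta .\tag{8}$$

Regard $Q=J_G^\top\mathbb E_{x_q}[fx_q]$ as a vector field in $\varepsilon$, with all other variables fixed. Its divergence is $\langle K-\mathbf 1_{\mathcal T}K',G\rangle$. Bessel's inequality in $x_q$ gives

$$\mathbb E|Q|^2\lesssim\frac{|G|_\infty^2}{d}\,\mathbb Ef^2,\qquad \mathbb E\|\nabla Q\|_F^2\lesssim\frac{|G|_\infty^2}{d}\big(\|K\|^2+\sqrt d\big).$$

For a square-integrable field with square-integrable weak derivative, the second-order Stein identity states that

$$\mathbb E(\varepsilon^\top Q-\operatorname{div}Q)^2=\mathbb E|Q|^2+\mathbb E\operatorname{tr}[(\nabla Q)^2]$$

(Bellec & Zhang, 2021). The last term is at most $\mathbb E\|\nabla Q\|_F^2$, and $\mathbb E|\varepsilon^\top Q|\lesssim(d\,\mathbb E|Q|^2)^{1/2}$. Together with (7) and (8), these bounds give

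$$\mathbb E|\langle K-K_{\lambda^\circ},G\rangle|\lesssim|G|_\infty\,\mathrm{err}.\tag{9}$$

*The fitted ridge.* Put $u=1/\lambda\in[0,1/\lambda_0]$. On regular designs,

$$\frac{d}{du}\langle K_{1/u},K_{\rm gd}\rangle=\frac1n\operatorname{tr}\big[\Sigma\hat\Sigma(I+u\hat\Sigma)^{-2}\big]\gtrsim1,\qquad \Big|\frac{d}{du}\langle K_{1/u},G\rangle\Big|\lesssim|G|_\infty .$$

The definition of $\hat\lambda$ therefore implies

$$|\langle K_{\hat\lambda}-K_{\lambda^\circ},G\rangle|\lesssim|G|_\infty\,|\langle K-K_{\lambda^\circ},K_{\rm gd}\rangle|$$

on those designs. Apply (9) to $K_{\rm gd}\mathbf 1_{\rm regular}$, a spectral kernel with $|\cdot|_\infty\lesssim1$. On irregular designs the left side is $O(|G|_\infty)$, and they have probability $O(1/d)$. Hence (9) also holds with $\hat\lambda$. □

**Proof of Corollary 2.** Let $R=K-K_{\hat\lambda}$. The expression inside the absolute value equals

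$$2\,\mathbb E\langle R,K_{\hat\lambda}\rangle-2\,\mathbb E\langle R,G\rangle .$$

Theorem 1 controls the second term. For the first, let $G_u$ have filter $(1+us)^{-2}$. Then $|G_u|_\infty\le u^{-1/2}$ and $K_{\hat\lambda}=\int_0^{1/\hat\lambda}G_u\,du$. Consequently,

$$\mathbb E|\langle R,K_{\hat\lambda}\rangle|\le\int_0^{1/\lambda_0}\mathbb E|\langle R,G_u\rangle|\,du\lesssim\mathrm{err}.\qquad\square$$

**Proof of Proposition 3.** For any square-integrable spectral $G$, Gaussian integration by parts gives

$$\mathbb E\langle K-\mathbf 1_{\mathcal T}K',G\rangle=\mathbb E\Big[f\sum_i\varepsilon_iG(x_q,x_i)\Big]\le(\mathbb Ef^2)^{1/2}\|G\| .$$

By (8), $\|\Pi K-\Pi(\mathbf 1_{\mathcal T}K')\|^2\lesssim\mathcal E+\eta$.

Consider $\bar J(X_0)=\mathbb E[\mathbf 1_{\mathcal T}VJ'U^\top\mid X_0]$. Haar invariance makes this map equivariant under left and right rotations. When $X_0$ is diagonal, the sign changes that preserve it force $\bar J$ to be diagonal. Nonzero singular values are almost surely distinct, so $\bar J$ defines a spectral kernel. By the formula for $\langle K',G\rangle$, this kernel is $\Pi(\mathbf 1_{\mathcal T}K')$.

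Integration by parts and Jensen's inequality give

$$|\bar J_{kk}|=\big|\mathbb E[\mathbf 1_{\mathcal T}(V\bar w)_kz_k\mid X_0]\big|\le\big(\mathbb E[\mathbf 1_{\mathcal T}(Vw)_k^2]\big)^{1/2}\lesssim d^{-1/2}.$$

Thus $|\Pi(\mathbf 1_{\mathcal T}K')|_\infty\lesssim1$.

The traces $m_P,\nu_P$ are functions of $(X,y)$. The conditional law $\mu$ of $\lambda^\circ$ given $(X_0,\Sigma_0)$ therefore depends only on $n$ and the spectrum. With this measure, $\Pi K_{\lambda^\circ}=\bar K$. Applying (7) to $G=\Pi(\mathbf 1_{\mathcal T}K')-\bar K$ gives $\|G\|^2\lesssim d^{-1/8}$. This proves the first claim.

For the second, assume $\gamma\ne0$ and $\kappa>1$, and rescale so that $s_0=1$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). Hence

$$\frac1{\gamma(s)}=\alpha_0+\alpha_1s+\int_{(0,\infty)}\frac{s}{s+t}\,\sigma(dt)$$

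with $\alpha_0,\alpha_1\ge0$ and a positive measure $\sigma$.

On $[1,\kappa]$, the chord of $s/(s+t)$ falls below the function by the relative amount

$$\frac{t}{(1+t)(\kappa+t)}\cdot\frac{(s-1)(\kappa-s)}{s}\le r:=\frac{(\sqrt\kappa-1)^2}{(\sqrt\kappa+1)^2}.$$

The chord $\ell$ of $1/\gamma$ therefore satisfies $1-r\le\ell\gamma\le1$. It has positive slope and nonnegative intercept, because $1/\gamma$ is positive, strictly increasing and concave.

The filter $2(1-r)/((2-r)\ell(s))$ has the required form. Its relative error is at most $r/(2-r)$, which is the stated bound. □

### A.3 The adaptive share

**Proof of Theorem 4.** Given $X$, the labels have law $\mathcal N(0,M)$ with $M=XX^\top+n\lambda_\star I$. Let $k=\mathbb E[\nabla_y\hat y\mid X,x_q]$. By integration by parts, $k^\top y$ is the projection of $\hat y$ onto linear functions of $y$. The Bayes predictor is linear, so

$$\text{risk}=d-2\,\mathbb E[k^\top Xx_q]+\mathbb E[k^\top Mk]+\mathbb E(\hat y-k^\top y)^2 .\tag{10}$$

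Write the best fixed fit to the kernel as the vector $p=X\Gamma^\top x_q$. Then

$$\mathbb E[k^\top p]=\mathbb E|p|^2=n\|\Gamma\|_F^2,\qquad \mathbb E[k^\top Xx_q]=n\operatorname{tr}\Gamma .$$

If the share is at most $a<1$, Jensen's inequality gives

$$\mathbb E|k|^2\le\|K\|^2\le\frac{n\|\Gamma\|_F^2}{1-a}.\tag{11}$$

Set $M_\lambda=XX^\top+n\lambda I$ and $\omega(\lambda)=\frac1d\mathbb E\operatorname{tr}[\hat\Sigma(\hat\Sigma+\lambda I)^{-1}]$. Rotation invariance gives $\mathbb E[p^\top M_\lambda^{-1}p]=\omega(\lambda)\|\Gamma\|_F^2$. By Cauchy–Schwarz,

$$\mathbb E[k^\top M_\lambda k]\ge\frac{n^2\|\Gamma\|_F^2}{\omega(\lambda)}.\tag{12}$$

Since $M=M_\lambda-n(\lambda-\lambda_\star)I$, equations (10)–(12) give

$$\text{risk}\ge d-2n\operatorname{tr}\Gamma+Ln^2\|\Gamma\|_F^2,\qquad L=\frac1{\omega(\lambda)}-\frac{\lambda-\lambda_\star}{1-a}.\tag{13}$$

Take $a=a_\lambda$. Every nonzero multiple of the ridge predictor has a nonzero scalar $\Gamma$ and attains equality in (11)–(13). In particular $L>0$, because $\mathbb E[k^\top Mk]>0$ for these predictors.

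The right side of (13) has minimum $d(1-1/L)$, attained only at $n\Gamma=I/L$. The predictor $\hat y_\lambda$ attains this risk. Conversely, equality in (10) and (12) forces $\hat y=k^\top y$ with $k$ a constant multiple of $M_\lambda^{-1}Xx_q$. This proves uniqueness.

For the ridge kernel, $n\Gamma=\omega I$ and $\|K_\lambda\|^2=-d\,\omega'/n$. Hence

$$1-a_\lambda=-\omega(\lambda)^2/\omega'(\lambda).$$

This is continuous and tends to one as $\lambda\to\infty$, which proves the claim about the range of $a_\lambda$.

By the Marchenko–Pastur theorem, $\omega$ and $\omega'$ converge in the proportional limit, and the limiting $\omega$ satisfies

$$\lambda=\frac{(1-\omega)(1-\varphi\omega)}{\omega}.$$

Differentiating shows that $a_\lambda\to\varphi\omega^2$. Substituting $\omega=\sqrt{a/\varphi}$ into $L$ gives

$$L=\frac{1+\varphi+\lambda_\star-2\sqrt{\varphi a}}{1-a}.$$

The minimum risk is monotone in $a$ and this expression is continuous. Bracketing a fixed $a$ between nearby values of $a_\lambda$ completes the proof. □
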